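\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\VC}{\text{VC}}
\newcommand{\DD}{\text{DD}}
\newcommand{\DS}{\text{DS}}
\newcommand{\im}{\text{Im}}

\begin{document}

\title{The complexity of learners for multi-labeled classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The image of a learner is the set of hypotheses it may output.
Every binary-labeled class has a nearly optimal learner whose image is contained in the class.
Moran and Yehudayoff (2015) asked whether every multi-labeled class has a nearly optimal learner
whose image is not much more complicated than the class.
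We show that the answer is negative, even if optimality is dropped altogether:
there is a class whose samples can be compressed to a single example,
and for which the image of every learner contains a copy of every finite class.
We also determine how much simplicity can be bought with more samples.
For classes of DS dimension $d$ on $n$ points, the least dimension of the image of a learner
with $m$ samples is $\Theta(dn/m)$ in the worst case.
The upper bound uses hypergraph containers as a sample compression scheme.
\end{abstract}

\section{Introduction}

The usual way to design a learning algorithm is to fix a space of hypotheses of limited capacity,
and to search it for a hypothesis that explains the data.
For binary labels nothing is lost by doing so, since the concept class itself is such a space.
With more labels, the concept class may be too small a space for the learner~\cite{DS14}.

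Moran and Yehudayoff~\cite{MY} ended their work on sample compression
by asking whether a slightly more complicated space is always enough.
This text answers their question, and measures how complicated the space must be.

\subsection{Learning}

We start by fixing terminology.
Let $X$ be a domain and let $\Sigma$ be a set of labels, both finite or countable.
A concept class is a nonempty set $C\subseteq\Sigma^X$.
A $C$-labeled sample is a pair $(Y,c|_Y)$, where $Y$ is a finite sequence of points and $c\in C$.

A learner for $C$ with $m$ samples is a map $H$ that takes a $C$-labeled sample of size $m$
to a function on $X$, called a hypothesis.
Throughout, hypotheses may also use countably many labels that are not in $\Sigma$.
The error of $h$, with respect to a concept $c$ and a distribution $\mu$ on $X$,
is $\mu(\{x : h(x)\neq c(x)\})$.
The learner is an $(\eps,\delta)$-PAC learner if for all $c\in C$ and all $\mu$,
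with probability at least $1-\delta$ over $Y\sim\mu^m$, the error of $H(Y,c|_Y)$ is at most $\eps$.
A PAC learner is a $(1/3,1/3)$-PAC learner.
We also use a much weaker notion:
the learner has {\em accuracy} $\alpha$ if its expected error is at most $1-\alpha$ for all $c$ and $\mu$.
A PAC learner has accuracy $4/9$.

The complexity of a multi-labeled class is measured by the dimension
of Daniely and Shalev-Shwartz~\cite{DS14}.
A {\em pseudo-cube} on a finite set $U$ is a finite nonempty set $B$ of functions on $U$
so that for every $b\in B$ and $x\in U$, some $b'\in B$ differs from $b$ at $x$ and nowhere else.
The DS dimension $\DS(C)$ is the largest size of a set $U\subseteq X$ so that $C|_U$ contains a pseudo-cube
(it may be infinite).
Note that the restriction of a pseudo-cube to a subset of $U$ is a pseudo-cube.
For binary labels $\DS(C)=\VC(C)$.

Brukhim, Carmon, Dinur, Moran and Yehudayoff~\cite{BCDMY} proved that this dimension characterizes learnability.
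In the following sharp form, the lower bound is from~\cite{DS14} and the upper bound is due to Pabbaraju~\cite{Pab26}.

\begin{theorem}[Sample complexity~\cite{DS14,Pab26}]
\label{thm:DS}
Let $\DS(C)=d\geq1$. If $d$ is finite, then $C$ has a $(1/6,1/6)$-PAC learner with $O(d)$ samples,
and every PAC learner for $C$ uses $\Omega(d)$ samples.
If $d$ is infinite, then $C$ has no PAC learner.
\end{theorem}

A sample compression scheme of size $k$ for $C$ selects at most $k$ examples from every $C$-labeled sample,
and reconstructs from these examples alone a hypothesis that agrees with the whole sample.
(We shall not need side information.)
Littlestone and Warmuth~\cite{LW} showed that such a scheme is an $(\eps,\delta)$-PAC learner
with $O((k\log(2/\eps)+\log(1/\delta))/\eps)$ samples, regardless of the number of labels.

\subsection{Learners' complexity}

\paragraph{Definition.}
The {\em image} $\im(H)$ of a learner $H$ is the set of all hypotheses it outputs.
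The learner is proper if $\im(H)\subseteq C$.
The image is a concept class in its own right,
and we measure the complexity of $H$ by $\DS(\im(H))$.
By Theorem~\ref{thm:DS}, this is the sample complexity of the image, up to constant factors.

The worst thing that can happen to the image is the following.
A class $F$ is {\em universal} if for every $k$ there is a set $V$ of $k$ points,
and a set $\Sigma_v$ of $k$ labels for each $v\in V$, so that
$$\prod_{v\in V}\Sigma_v\subseteq F|_V .$$
In other words, up to renaming the labels at each point, $F$ contains every finite class on a finite domain.
A universal class has infinite DS dimension,
and even its Natarajan dimension~\cite{Nat} is infinite.

\paragraph{Motivation and background.}
The compression scheme of Moran and Yehudayoff~\cite{MY} is a majority vote over outputs of a learner,
and its size is governed by the complexity of these outputs.
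For multi-labeled classes they used the distinguishing dimension $\DD(C)$.
This is the supremum over $c\in C$ of the VC dimension of the family of agreement sets
$\{x : h(x)=c(x)\}$, $h\in C$.
Every class has a proper PAC learner with $O(\DD(C))$ samples~\cite{Nat,BCHL},
and by the recent work of Cai et al.~\cite{Cai} finite graph dimension,
a close relative of $\DD$, even gives compression of nearly quadratic size.
But $\DD(C)$ can be arbitrarily larger than $\DS(C)$.

Daniely and Shalev-Shwartz~\cite{DS14} found learnable classes that have no proper learner.
Their classes, however, become properly learnable after one function is added.
This led to the question in~\cite{MY}:
does every class have a learner that is nearly optimal in its number of samples,
and whose image is not much more complicated than the class?
A positive answer would mean that multi-labeled learning can always be carried out
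inside a hypothesis space of limited capacity.

\paragraph{Previous work.}
Several natural ways of learning are known to fail for multi-labeled classes.
These include bounded sample compression~\cite{Pab24},
aggregation of finitely many proper learners~\cite{AHV},
and local regularization~\cite{Hou}.

Two earlier results are closest to ours.
Asilis et al.~\cite{Asilis} showed that a learnable class need not be contained in a properly learnable
class.\footnote{This statement also follows from Theorem~\ref{thm:main} below, and we do not claim it as new.
We have not compared our construction with theirs.}
The question above asks for less than a properly learnable superclass,
since the learner only has to handle targets from $C$, and the image may be learned improperly.

Alon, Hanneke, Holzman and Moran~\cite{AHHM} constructed a partial binary class of VC dimension one
for which every learner that outputs total binary hypotheses has an image of infinite VC dimension;
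see~\cite{BKT} for a related result on halfspaces with margin.
These results rely on forcing the learner to answer $0$ or $1$ at points where the target is undefined.
A multi-labeled learner is not forced to do so.
At such points it can use a label that identifies its hypothesis,
and these labels add nothing to the dimension of the image.

\subsection{Our contribution}

Our main theorem says that some of the easiest classes have only the most complicated learners.
It applies to any number of samples and to any positive accuracy.

\begin{theorem}[No simple learners]
\label{thm:main}
There is a countable class $C$ with a sample compression scheme of size one
so that the image of every learner for $C$ with positive accuracy is universal.
\end{theorem}

In particular, no hypothesis space of finite Natarajan dimension can be used to learn $C$,
no matter how the hypothesis is selected from it.
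The phenomenon is already present when $\DD(C)$ is finite.
In this case there is a threshold, which is tight up to a constant factor
because $O(\DD(C))$ samples suffice for proper learning.

\begin{theorem}[Threshold at the distinguishing dimension]
\label{thm:DD}
For every $t\geq 1$ there is a class $C$ with a sample compression scheme of size one and with $\DD(C)\leq t$,
so that the image of every PAC learner for $C$ with fewer than $4t/9$ samples is universal.
\end{theorem}

On a finite domain the image has finite dimension, and the question becomes quantitative.
It turns out that samples and simplicity can always be traded, at an exact rate.

\begin{theorem}[Samples versus simplicity]
\label{thm:trade}
There is a constant $c_0$ so that the following holds for all positive integers $d,m,n$ with $c_0d\leq m\leq n/20$.
\begin{enumerate}
\item Every class of DS dimension at most $d$ on $n$ points has a PAC learner $H$ with $m$ samples
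and $\DS(\im(H))\leq O(dn/m)$.
\item There is a class of DS dimension at most $d$ on $n$ points for which every PAC learner $H$ with $m$ samples
has $\DS(\im(H))\geq\Omega(dn/m)$.
\end{enumerate}
\end{theorem}

So the image of a learner with $O(d)$ samples may need dimension linear in the size of the domain.
On the other hand, every class has a learner for which
both the number of samples and the dimension of the image are $O(\sqrt{dn})$.

The classes above have many labels.
With $K$ labels, $\DD(C)\leq O(\DS(C)\log K)$~\cite{BCHL},
so one may hope that the image of an optimal learner also pays only a factor of $\log K$.
It may have to pay a power of $K$.

\begin{theorem}[Few labels]
\label{thm:labels}
For all $m\geq d\geq1$ and $K\geq42$ there is a finite class with at most $K$ labels
and a sample compression scheme of size $2d$,
for which every PAC learner $H$ with $m$ samples has
$\DS(\im(H))\geq\Omega\big(d\,K^{d/(10m)}\big)$.
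\end{theorem}

\paragraph{Proof background and overview.}
The lower bounds start from an idea of~\cite{DS14}:
a concept has a few marked points, and at all other points its label reveals its identity.
We arrange the domain in levels, with one marked point on each level.
Each level also has an arbitrary table of labels, of which the concept uses only the entry at the marked point.
A marked example reveals the tables of all lower levels.
This makes the class easy, because the highest example in the sample determines the rest.
But the example does not reveal {\em where} the lower levels are marked.
A learner that did not see the marked point of some level
must therefore write a large part of the table of that level into its hypothesis.
The table is arbitrary, so the image fits random labels.

For the upper bound, we first learn a hypothesis $h_0$ with an optimal learner,
and then give up on some of its predictions.
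Call a set of $w$ points wild if a random sample of about $d$ of them, labeled by $h_0$,
is very unlikely to agree with a concept.
Every pseudo-cube of dimension $w$ produces a wild set, so it is enough to destroy all wild sets.
We show that $O(d)$ training examples identify a constant fraction of a wild set
that is safe to give up.
This step is the container argument of Campos and Samotij~\cite{CS}
(for the method of containers see also~\cite{BMS,ST}).
After $O(n/w)$ steps no wild set is left,
and the whole process is a compression to $O(dn/w)$ examples.

\section{Preliminaries}

\paragraph{Boxes.}
An $(N,q)$-{\em box} is a product $\prod_{u\in U}\Sigma_u$,
where $U$ is a set of $N$ points and each $\Sigma_u$ is a set of $q$ labels.
Dense subsets of boxes contain boxes.

\begin{theorem}[Erd\H{o}s~\cite{Erdos}]
\label{thm:erdos}
For every $k$ and $\rho>0$ there is $q$ so that
every subset of density at least $\rho$ of a $(k,q)$-box contains a $(k,k)$-box.
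\end{theorem}

\paragraph{Fitting random labels.}
A class $F$ is said to $\alpha$-{\em fit} a box on $U$ if, for $f$ chosen uniformly from the box,
$$\E_f\ \max_{h\in F}\frac{|\{u\in U : h(u)=f(u)\}|}{|U|}\geq\alpha .$$
The next lemma says that such a class is complicated.
Nothing is assumed about the labels that $h$ uses where it disagrees with $f$.

\begin{lemma}[Random labels]
\label{lem:fit}
Let $F$ be a class.
\begin{enumerate}
\item If there is $\alpha>0$ so that $F$ $\alpha$-fits some $(N,q)$-box for all $N$ and $q$, then $F$ is universal.
\item If $F$ $(1/3)$-fits an $(N,20)$-box, then $\DS(F)\geq\Omega(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f$ in the box, let $A_f\subseteq U$ be a largest set on which $f$ agrees with some function in $F$.

For the first item, fix $k$. Take $N\geq2k^2/\alpha^k$, and take $q$ from Theorem~\ref{thm:erdos} with $\rho=\alpha^k/2$.
Choose $f$ uniformly from the box, and choose $k$ independent uniform points of $U$.
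By convexity, they all lie in $A_f$ with probability at least $\alpha^k$.
They fail to be distinct with probability at most $k^2/N\leq\alpha^k/2$.
So there is a set $V$ of $k$ points with $\Pr_f[V\subseteq A_f]\geq\rho$.
Hence $F|_V$ contains a $\rho$ fraction of a $(k,q)$-box, and so it contains a $(k,k)$-box.

For the second item, we may replace $F$ by $F|_U$.
A single function does not $(1/3)$-fit the box, so $\DS(F)\geq1$.
Let $H$ be a $(1/6,1/6)$-PAC learner for $F$ with $s$ samples, where $1\leq s\leq O(\DS(F))$.
Extend it arbitrarily to samples that are not $F$-labeled.
We show that $s\geq\Omega(N)$, and may assume $s\leq N/10$.

Choose $f$ uniformly from the box and $Y$ uniformly from $U^s$.
Let $\cal E$ be the event that $H(Y,f|_Y)$ agrees with $f$ on at least $N/5$ points.
With probability at least $1/9$ we have $|A_f|\geq N/4$.
Given such an $f$, all points of $Y$ lie in $A_f$ with probability at least $4^{-s}$.
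Given this as well, $(Y,f|_Y)$ is an $F$-labeled sample from the uniform distribution on $A_f$,
and $\cal E$ holds with probability at least $5/6$.
Thus $\Pr[{\cal E}]\geq4^{-s}/11$.

On the other hand, fix $Y$ and $f|_Y$. This fixes the hypothesis.
The other values of $f$ are independent, and each agrees with the hypothesis with probability at most $1/20$.
The event $\cal E$ requires at least $N/10$ such agreements,
so $\Pr[{\cal E}]\leq e^{-N/200}$ by Hoeffding's inequality.
The two estimates give $s\geq\Omega(N)$.
\end{proof}

\paragraph{Isoperimetry.}
The container argument rests on the biased edge-isoperimetric inequality of the cube,
in the form in which it is used in~\cite{CS}.
We include the short proof.
A $p$-random subset of $U$ contains each point independently with probability $p$.

\begin{lemma}[Isoperimetry]
\label{lem:iso}
Let $\cal I$ be a nonempty family of subsets of a finite set $U$ that is closed under taking subsets.
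Let $R$ be a $p$-random subset of $U$, where $0<p\leq1/2$. Then
$$\ln\frac1{\Pr[R\in{\cal I}]}\leq2p\sum_{x\in U}\left(1-\frac{\Pr[x\in R\mid R\in{\cal I}]}{p}\right).$$
\end{lemma}

\begin{proof}
The left hand side is the relative entropy of the law of $R$ conditioned on $R\in\cal I$,
with respect to the law of $R$.
Order $U$, and let $r_x$ be the probability that $x\in R$,
given that $R\in\cal I$ and given the part of $R$ that precedes $x$.
By the chain rule, the left hand side equals $\sum_x\E[\phi(r_x)\mid R\in{\cal I}]$, where
$$\phi(r)=r\ln\frac rp+(1-r)\ln\frac{1-r}{1-p}.$$
Since $\cal I$ is closed under taking subsets, $0\leq r_x\leq p$.
The function $\phi$ is convex, $\phi(p)=0$, and $\phi(0)=-\ln(1-p)\leq2p$.
So $\phi(r_x)\leq2p(1-r_x/p)$.
Finally, $\E[r_x\mid R\in{\cal I}]=\Pr[x\in R\mid R\in{\cal I}]$.
\end{proof}

\section{Classes with no simple learner}

We define two classes, with positive integer parameters $d,t,w,q$.
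Each consists of $d$ independent copies of one construction with $t$ levels.
They differ in where the tables of the lower levels are stored:
in the labels, which keeps the domain small, or in the points, which keeps the number of labels small.

A {\em table} is a function from $[w]$ to $[q]$.
In both classes a concept $c_{g,a}$ is specified by a table $g_{ij}$ and a {\em pointer} $a_{ij}\in[w]$,
for every copy $i\in[d]$ and every level $j\in[t]$.
Write $g_i=(g_{i1},\ldots,g_{it})$ and $a_i=(a_{i1},\ldots,a_{it})$,
and let $g_{i,<j}$ be the prefix of $g_i$ of length $j-1$.
In each of the two definitions, labels that appear in different lines are regarded as distinct.

The class $C_1=C_1(d,t,w,q)$ has domain $[d]\times[t]\times[w]$, and
$$c_{g,a}(i,j,x)=
\begin{cases}
(g_{i,<j},\,g_{ij}(x)) & \text{if } x=a_{ij},\\
(g_i,a_i) & \text{if } x\neq a_{ij}.
\end{cases}$$
We call the labels in the second line {\em names}.

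The domain of the class $C_2=C_2(d,t,w,q)$ consists of the triples $(i,u,x)$,
where $i\in[d]$, $x\in[w]$, and $u$ is a sequence of fewer than $t$ tables.
With $j=|u|+1$,
$$c_{g,a}(i,u,x)=
\begin{cases}
g_{ij}(x) & \text{if } u=g_{i,<j} \text{ and } x=a_{ij},\\
a_i & \text{if } u=g_{i,<j} \text{ and } x\neq a_{ij},\\
\star & \text{if } u\neq g_{i,<j}.
\end{cases}$$
This class uses at most $q+w^t+1$ labels.
In both classes, the $dt$ points in the first line are the {\em marked} points of $c_{g,a}$.

\begin{claim}
\label{clm:easy}
The class $C_1$ has a sample compression scheme of size $d$, and $\DS(C_1)\leq d$.
The class $C_2$ has a sample compression scheme of size $2d$.
\end{claim}

\begin{proof}
We compress the examples of each copy $i$ separately.

Consider $C_1$. If some example is labeled by a name, keep it; it determines the concept on the whole copy.
Otherwise all examples are marked, so there is at most one distinct example on each level.
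Keep the one whose level $j$ is highest.
Reconstruct by giving it its own label,
and by giving each point $(i,j',x)$ with $j'<j$ the label $(g_{i,<j'},g_{ij'}(x))$.
These labels can be read from $g_{i,<j}$, and they are correct on marked points.

If $\DS(C_1)>d$, then there is a pseudo-cube on two points of one copy.
In a pseudo-cube on two points, no label at one point determines the label at the other.
So no name appears in it, and both points are marked in each of its members.
But then the points are on different levels, and the label of the higher one determines the label of the lower one,
a contradiction.

Consider $C_2$. Among the examples labeled by $a_i$, keep one whose sequence $u$ is longest.
Do the same among the examples with labels in $[q]$.
If nothing is kept, reconstruct $\star$ everywhere.
Otherwise, let $u^*$ be the longest sequence that was kept.
An example $(i,u,x)$ has label $\star$ exactly when $u$ is not a prefix of $u^*$,
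so we reconstruct $\star$ at all such points.
Now let $u$ be a prefix of $u^*$, and let $j=|u|+1$.
If the label $a_i$ was kept and $x\neq a_{ij}$, reconstruct $a_i$.
All remaining examples are marked.
If $u\neq u^*$ then the table $g_{ij}$ appears in $u^*$, and we reconstruct $g_{ij}(x)$.
A marked example with $u=u^*$ was itself kept.
\end{proof}

The next claim is the heart of the lower bounds.

\begin{claim}
\label{clm:hard}
Let $H$ be a learner for $C_1$ or for $C_2$ with $m$ samples and accuracy $\alpha$.
Then $\im(H)$ $\big(\alpha-\frac m{dt}\big)$-fits a $(dw,q)$-box.
\end{claim}

\begin{proof}
Let $e_g(i,j,x)$ be the labeled example that is marked in copy $i$ and level $j$ when $a_{ij}=x$.
That is,
$$e_g(i,j,x)=\big((i,j,x),\,(g_{i,<j},g_{ij}(x))\big)
\quad\text{or}\quad
e_g(i,j,x)=\big((i,g_{i,<j},x),\,g_{ij}(x)\big),$$
for $C_1$ or $C_2$ respectively. It does not depend on the other pointers.

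Choose all tables and all pointers uniformly and independently.
Run $H$ with the target $c_{g,a}$ and the uniform distribution on its marked points, and let $h$ be the output.
The sample is generated by choosing $m$ independent uniform pairs in $[d]\times[t]$.
Let $(i,j)$ be one more independent uniform pair.
By assumption,
$$\Pr[h\text{ agrees with }e_g(i,j,a_{ij})]\geq\alpha .$$
Let $\cal N$ be the event that $(i,j)$ is not one of the $m$ pairs. It fails with probability at most $m/(dt)$.
Fix all $m+1$ pairs so that $\cal N$ holds, and fix $g$ and all pointers other than $a_{ij}$.
This fixes $h$, while $a_{ij}$ is still uniform.
On the event $\cal N$ we may therefore replace $a_{ij}$ by an independent uniform $x\in[w]$, and get
$$\Pr[h\text{ agrees with }e_g(i,j,x)]\geq\alpha-\frac m{dt}.$$

Fix the level $j$ and the prefixes $g_{1,<j},\ldots,g_{d,<j}$ so that this inequality still holds.
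Now the points of the examples $e_g(i,j,x)$, for $(i,x)\in[d]\times[w]$, form a fixed set $U$ of size $dw$.
Their labels are determined injectively by the entries $g_{ij}(x)$, which are still uniform and independent.
So these examples form a uniformly random element $f$ of a fixed $(dw,q)$-box.
The inequality says that in expectation $h$ agrees with $f$ on at least an $\alpha-m/(dt)$ fraction of $U$,
and $h$ always belongs to $\im(H)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:DD}]
Take $d=1$ and omit the index $i$.
Extend each concept in $C_1(1,t,w,q)$ to $\N\times\N$ by labeling all new points with its name $(g,a)$.
Let $C^{(t)}$ be the union of these classes over all $w$ and $q$, and let $C=\bigcup_tC^{(t)}$.
The compression scheme in Claim~\ref{clm:easy} does not use the values of $t,w,q$,
so it is a scheme of size one for $C$ and for each $C^{(t)}$.

Let $H$ be a learner for $C^{(t)}$ with $m$ samples and accuracy $\alpha>m/t$.
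By Claim~\ref{clm:hard}, its image $(\alpha-m/t)$-fits a $(w,q)$-box for all $w$ and $q$.
By Lemma~\ref{lem:fit}, the image is universal.
A learner for $C$ is a learner for every $C^{(t)}$, so Theorem~\ref{thm:main} follows by taking $t>m/\alpha$.

For Theorem~\ref{thm:DD}, take $C^{(t)}$ and $\alpha=4/9$.
A concept $c\in C^{(t)}$ agrees with another concept only on marked points of $c$.
So $c$ has at most $2^t+1$ agreement sets, and $\DD(C^{(t)})\leq t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}, item 2, and of Theorem~\ref{thm:labels}]
Let $q=20$ and $t=\lceil9m/d\rceil\leq10m/d$.
A PAC learner has accuracy $4/9$, and $m/(dt)\leq1/9$.
By Claim~\ref{clm:hard} and Lemma~\ref{lem:fit},
every PAC learner $H$ with $m$ samples for $C_1$ or $C_2$ has $\DS(\im(H))\geq\Omega(dw)$.

For Theorem~\ref{thm:trade}, use $C_1$ with $w=\lfloor n/(dt)\rfloor$,
and pad the domain to size $n$ with points on which all concepts agree.
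Since $dt\leq10m\leq n/2$, we have $dw\geq n/(2t)\geq dn/(20m)$.

For Theorem~\ref{thm:labels}, use $C_2$ with $w=\lfloor(K/2)^{1/t}\rfloor$.
The number of labels is at most $K/2+21\leq K$, and $w\geq K^{1/t}/4\geq K^{d/(10m)}/4$.
\end{proof}

The proof of Claim~\ref{clm:hard} does not change if $H$ also tosses coins.
All of the lower bounds thus hold for randomized learners, whose image is the set of all possible outputs.

\section{A learner with a simple image}

We now prove item 1 of Theorem~\ref{thm:trade}.
The learner splits its sample in two.
From the first part it learns a hypothesis $h_0$.
From the second part it computes a set $A\subseteq X$ on which $h_0$ has no wild restriction.
It outputs $h_0$ on $A$, and a special label outside of $A$.

Let $|X|=n$ and $\DS(C)\leq d$.
Let $H_0$ be a $(1/6,1/6)$-PAC learner for $C$ with $s$ samples, where $1\leq s\leq O(d)$.
Extend it arbitrarily to samples that are not $C$-labeled.
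We show that for every integer $w$ with $64s\leq w\leq n$ there is a PAC learner $H$ with $O(sn/w)$ samples
and $\DS(\im(H))<w$.
The theorem follows by taking $w=\lceil c_1sn/m\rceil$ for a large constant $c_1$.
(If this $w$ exceeds $n$, then $H_0$ itself has the required properties.)

\paragraph{Wild functions.}
Let $p=32s/w\leq1/2$.
Let $U\subseteq X$ be of size $w$, and let $R$ be a $p$-random subset of $U$.
A function $f$ on $U$ is {\em wild} if
$$\Pr\big[f|_R\in C|_R\big]\leq e^{-s}.$$

\begin{claim}
\label{clm:wild}
Every pseudo-cube $B$ on $U$ contains a wild function.
\end{claim}

\begin{proof}
Choose $b$ uniformly from $B$.
Given all values of $b$ except $b(x)$, the value $b(x)$ is uniform on a set of at least two labels.
So, given any subset of the other values, each label has probability at most $1/2$ to be $b(x)$.

Fix $T\subseteq U$ of size $r\geq16s$. Choose $Y$ uniformly from $T^s$, independently of $b$.
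Let $\cal E$ be the event that $H_0(Y,b|_Y)$ agrees with $b$ on at least $5r/6$ points of $T$.
For every $b$ with $b|_T\in C|_T$, the event $\cal E$ has probability at least $5/6$.
On the other hand, fix $Y$ and $b|_Y$, and reveal the other values of $b$ on $T$ one at a time.
Each agrees with the hypothesis with conditional probability at most $1/2$,
and $\cal E$ requires at least $5r/6-s\geq3r/4$ such agreements.
By Hoeffding's inequality, $\Pr[{\cal E}]\leq e^{-r/8}$. Hence
$$\Pr_b\big[b|_T\in C|_T\big]\leq\tfrac65e^{-r/8}\leq\tfrac65e^{-2s}.$$
The expected size of $R$ is $32s$, so $\Pr[|R|<16s]\leq e^{-4s}$ by Chernoff's bound. Therefore
$$\Pr_{b,R}\big[b|_R\in C|_R\big]\leq e^{-4s}+\tfrac65e^{-2s}\leq e^{-s},$$
and some $b\in B$ is wild.
\end{proof}

\paragraph{Containers.}
Fix a function $h_0$ on $X$.
A set $Y\subseteq X$ is {\em realizable} if $h_0|_Y\in C|_Y$.
Subsets of realizable sets are realizable.
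Let $k=\lceil2^{20}sn/w\rceil$.

\begin{claim}
\label{clm:container}
One can assign to every realizable set $Y$ two sets $\kappa(Y)\subseteq Y\subseteq A(Y)$ so that
\begin{enumerate}
\item $|\kappa(Y)|\leq k$,
\item $A(\kappa(Y))=A(Y)$, and
\item there is no $U\subseteq A(Y)$ of size $w$ for which $h_0|_U$ is wild.
\end{enumerate}
\end{claim}

\begin{proof}
Fix an order on $X$ and an order on its subsets. Start with $A=X$.
As long as $A$ contains a set $U$ of size $w$ for which $h_0|_U$ is wild,
take the first such $U$ and perform the following round.

For $Z\subseteq U$, let $P(Z)$ be the probability that $Z\cup R$ is realizable,
where $R$ is a $p$-random subset of $U$. Let
$$D(Z)=\Big\{x\in U : P(Z\cup\{x\})<\big(1-\tfrac1{128}\big)P(Z)\Big\}.$$
Start the round with $Z=\emptyset$.
As long as $D(Z)$ meets $Y$, add the first point of $D(Z)\cap Y$ to $Z$.
When $D(Z)$ is disjoint from $Y$, remove $D(Z)$ from $A$ and end the round.

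We first bound the size of $Z$.
It is a subset of $Y$, so it is realizable, and
$$P(Z)\geq\Pr[R=\emptyset]=(1-p)^w\geq e^{-2pw}=e^{-64s}.$$
Each added point multiplies $P(Z)$ by less than $e^{-1/128}$.
So the round ends, with $|Z|\leq2^{13}s$.

Next we show that the final set $D(Z)$ is large.
Apply Lemma~\ref{lem:iso} to the family $\cal I$ of sets $T\subseteq U$ for which $Z\cup T$ is realizable.
For every $x\in U$,
$$\Pr[x\in R\mid R\in{\cal I}]=p\cdot\frac{P(Z\cup\{x\})}{P(Z)}.$$
Since $h_0|_U$ is wild, $P(Z)\leq P(\emptyset)\leq e^{-s}$. The lemma gives
$$s\leq2p\Big(|D(Z)|+\frac w{128}\Big)=64s\cdot\frac{|D(Z)|}w+\frac s2 .$$
Thus $|D(Z)|\geq w/128$, and there are at most $128n/w$ rounds.

Let $A(Y)$ be the final set $A$, and let $\kappa(Y)$ be the union of the sets $Z$ from all rounds.
No point of $Y$ is ever removed, and items 1 and 3 hold.
For item 2, note that the process uses $Y$ only to ask for the first point of $D(Z)\cap Y$.
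If this point exists, then it belongs to $\kappa(Y)$ and is also the first point of $D(Z)\cap\kappa(Y)$.
If it does not exist, then $D(Z)\cap\kappa(Y)$ is empty as well.
So the process runs in exactly the same way on $Y$ and on $\kappa(Y)$.
\end{proof}

\paragraph{The learner.}
The learner $H$ uses $s+60k\leq O(sn/w)$ samples.
It feeds the first $s$ examples to $H_0$ and gets a hypothesis $h_0$.
Let $x_1,\ldots,x_{60k}$ be the remaining points,
and let $Y$ be the set of those whose label agrees with $h_0$.
This set is realizable. Let $A=A(Y)$.
The output is
$$h(x)=\begin{cases}h_0(x)&\text{if }x\in A,\\ \star_{h_0,A}&\text{if }x\notin A,\end{cases}$$
where $\star_{h_0,A}$ is a new label that is reserved for the pair $(h_0,A)$.

\paragraph{Simplicity.}
Suppose that $\im(H)|_U$ contains a pseudo-cube $B$, where $|U|=w$.
Assume that some $b\in B$ has a new label at a point $x$.
Since $w\geq2$, there is a different $b'\in B$ with the same label at $x$.
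This is impossible, because a new label determines the hypothesis.
So every $b\in B$ is of the form $h_0|_U$ with $U\subseteq A(Y)$, for some $h_0$ and $Y$.
By Claim~\ref{clm:container} no such function is wild, which contradicts Claim~\ref{clm:wild}.
Hence $\DS(\im(H))<w$.

\paragraph{Correctness.}
Fix $c\in C$ and a distribution $\mu$, and let $G=\{x : h_0(x)=c(x)\}$.
With probability at least $5/6$ we have $\mu(G)\geq5/6$.
The hypothesis $h$ is correct on $G\cap A$.
So it remains to show that for every fixed $h_0$, the probability that $\mu(G\setminus A)>1/6$ is at most $1/6$.

We use the argument of Littlestone and Warmuth~\cite{LW}.
For $I\subseteq[60k]$ of size at most $k$, let $A_I=A(\{x_i : i\in I\}\cap G)$.
By Claim~\ref{clm:container}, $A=A_I$ for some such $I$,
and none of $x_1,\ldots,x_{60k}$ lies in $G\setminus A$.
For fixed $I$, the set $A_I$ is independent of the points $x_i$ with $i\notin I$.
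So the probability that $\mu(G\setminus A_I)>1/6$ and that all of these points miss $G\setminus A_I$
is at most $(5/6)^{59k}$.
There are at most $(60e)^k$ choices of $I$, and $(60e)^k(5/6)^{59k}\leq1/6$.
This completes the proof of Theorem~\ref{thm:trade}. \qed

\section{Concluding remarks and questions}

We have seen that the learnability of a multi-labeled class
puts no limit on the complexity of its learners,
and that on a finite domain the product of the number of samples and the dimension of the image
is $\Theta(dn)$ in the worst case.
These results say nothing new about the size of sample compression schemes for binary-labeled classes.
For that question see~\cite{Cai}; the linear bound conjectured by Floyd and Warmuth~\cite{FW} is not addressed here.

\paragraph{Finitely many labels.}
We do not have an upper bound that matches Theorem~\ref{thm:labels}.
On $n$ points and with $K$ labels, a learner with $m$ samples has at most $(nK)^m$ outputs,
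and a pseudo-cube on $w$ points has at least $2^w$ elements.
So the image has dimension at most $m\log_2(nK)$.
Is there a bound that does not depend on $n$?
That is, does every class with $K$ labels and DS dimension $d$ have a PAC learner with $O(d)$ samples
whose image has dimension bounded by a function of $d$ and $K$?
The constant in $O(d)$ must be absolute, since $O(d\log K)$ samples suffice for proper learning.
By Theorem~\ref{thm:labels}, such a function is at least polynomial in $K$.

\paragraph{Giving up.}
Our lower bounds hold for learners that use any additional labels.
The learner in Theorem~\ref{thm:trade} does use them:
each hypothesis has its own way of saying ``I do not know.''
With one common label for this purpose, the sets on which the hypotheses give up
could themselves form a large pseudo-cube.
We do not know whether the rate $O(dn/m)$ can be achieved by hypotheses that use only the labels of $C$.

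\end{document}
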